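# Optimal finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, the worst-case number of rounds that log-linear learning needs to bring the expected potential within $\epsilon$ of its maximum. For $N$ players, $A$ actions and suboptimality gap $\Delta\ge3\epsilon$, the optimally tuned rule needs
$$\Theta\Big(A^{N-1}\big((A^N-1)(\Delta/\epsilon-1)\big)^{1/\Delta-1}\log\frac{\min\{1,A^N\Delta\}}{\epsilon}\Big)$$
rounds. We obtain an equally sharp formula for every smaller gap, and for games with no gap assumption. Earlier finite-time guarantees wait for the induced Markov chain to mix, which can take much longer. We then extend the result in two directions. First, two-point feedback slows convergence by a factor $\Theta(A)$. Second, a nearly matching lower bound holds for every memoryless rule that treats players and actions symmetrically.

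## 1 Introduction

Potential games model many systems of self-interested agents, from congested networks to distributed resource allocation [13]. Their equilibria can differ widely in quality, and those that maximize the potential are called efficient.

Log-linear learning [5] is the standard decentralized rule for selecting efficient equilibria. Its rationality parameter $\beta$ creates a trade-off. If $\beta$ is small, the players spend too much time at poor action profiles. If $\beta$ is large, they are slow to leave inefficient equilibria.

In this paper, we resolve this trade-off for general potential games. We identify how large $\beta$ must be, and we prove upper and lower bounds on the convergence time that match in all parameters simultaneously.

### 1.1 Related work

The long-run selection of potential maximizers by log-linear learning and its variants is classical [1, 5, 12]. Finite-time bounds were first obtained for routing games [2], games on graphs [14] and symmetric games [15].

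The closest work is by Maddux, Ouhamma, Catic and Kamgarpour [11], who treat general potential games with $A\ge4$. They show that $\beta=\frac1\Delta\log(2A^N/\epsilon)$ and $\tilde O(N^2A^5e^{4\beta})$ rounds suffice. An earlier version of their paper also contains the gap-free choice $\beta=\frac2\epsilon\log(4A^N/\epsilon)$. Auletta, Ferraioli, Pasquale, Penna and Persiano [3, Lemma 3.3] bound the relaxation time by $2NAe^\beta$ for potentials with values in $[0,1]$. They also show that the factor $e^\beta$ is needed for mixing. Combining [3] and [11] gives $\tilde O(NAe^\beta)$ rounds, the best general guarantee we know of in the literature.

Catoni [6] and Trouvé [16] computed the optimal convergence exponent of simulated annealing on a fixed landscape. It is governed by the largest ratio between the depth of a trap and its suboptimality. Here that ratio is at most $1/\Delta-1$, so their theory anticipates our exponent of $1/\epsilon$. Their constants depend on the landscape, however. They do not give the sharp dependence on $N$, $A$ and $\Delta$, nor the rate when $\epsilon$ is comparable to or larger than $\Delta$.

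### 1.2 Contributions

Our results hold for all $N,A\ge2$, $\epsilon\le1/4$ and $\Delta\in[0,1]$.

- We determine the optimal convergence time of log-linear learning up to absolute constants (Theorem 1). Even at the same $\beta$, the upper bound improves on the one from [3] by a factor $\Omega(NA^2\max\{1,\Delta/\epsilon\})$.
- We show that binary log-linear learning is slower by a factor $\Theta(A)$ (Theorem 6). This answers a question raised in the earlier version of [11], where the bounds for the two rules differ only by a constant.
- We prove a nearly matching lower bound for all symmetric memoryless rules (Theorem 7).

The upper bound has two technical ingredients.

- One round of play maps any function to one whose oscillation is controlled by the Dirichlet form, with no dependence on $N$ (Lemma 2).
- This inequality yields convergence of the expected potential even when the chain is far from stationarity (Lemma 3).

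*Notations:* We write $M=A^N$ and $x^+=\max\{x,0\}$. For a function $f$ on action profiles, $\bar f$ is its uniform average, $\operatorname{osc}f=\max f-\min f$, and $\nu(f)$ is its mean under a distribution $\nu$. The letters $C,c$ and the symbols $O,\Omega,\Theta$ stand for or hide positive absolute constants. The symbol $\tilde O$ also hides logarithmic factors.

## 2 Problem setup

There are $N\ge2$ players with a common action set $\mathcal A$ of size $A\ge2$ and utilities $U_i:\mathcal A^N\to[0,1]$. As in [11], we assume that there is a potential $\Phi:\mathcal A^N\to[0,1]$, that is,
$$U_i(a_i,a_{-i})-U_i(a_i',a_{-i})=\Phi(a_i,a_{-i})-\Phi(a_i',a_{-i})\qquad\text{for all } i,a_i,a_i',a_{-i}.$$
A maximizer $a^*$ of $\Phi$ is an efficient Nash equilibrium. The suboptimality of a profile $a$ is $g(a)=\max\Phi-\Phi(a)$.

For $\Delta\in[0,1]$, let $\mathcal G(\Delta)$ be the class of such games in which $g$ takes values in $\{0\}\cup[\Delta,1]$. Thus $\mathcal G(0)$ imposes no gap. We denote by $\mu^t$ the law of the action profile after $t$ rounds.

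**Definition 1.** The *convergence time* of a learning rule is the least $T$ such that
$$\mathbb E_{a\sim\mu^t}[\Phi(a)]\ge\max\Phi-\epsilon$$
for every $t\ge T$, every game in $\mathcal G(\Delta)$ and every initial law $\mu^0$. It is infinite if there is no such $T$.

The displayed inequality, equivalently $\mu^t(g)\le\epsilon$, is the guarantee studied in [11]. Throughout, $0<\epsilon\le1/4$.

## 3 Convergence of log-linear learning

This section recalls the learning rule and states the main result.

### 3.1 Algorithm and background

In each round one player $i$ is selected uniformly at random. She switches to action $b$ with probability proportional to $e^{\beta U_i(b,a_{-i})}$, and all other actions stay fixed. The resulting transition matrix $P$ is irreducible and reversible, with stationary law [5]
$$\mu=\frac wZ,\qquad w(a)=e^{-\beta g(a)},\qquad Z=\sum_a w(a).$$
Maximizers have weight $1$, and $w_{\min}:=\min w\ge e^{-\beta}$. We write $w(S)=\sum_{a\in S}w(a)$.

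### 3.2 Convergence time in general potential games

Set
$$\Gamma=\max\{\epsilon,\Delta\},\qquad \sigma=\max\{\Gamma,1/M\},\qquad \Lambda=\log\frac{\Gamma}{\epsilon\sigma}=\log\frac{\min\{1,M\Gamma\}}{\epsilon}.$$
Then $\log4\le\Lambda\le\log(1/\epsilon)$. The critical rationality is
$$\beta_*=\max_{u\in[\Delta,1],\ u>\epsilon}\psi(u),\qquad \psi(u)=\frac1u\log\Big((M-1)\Big(\frac u\epsilon-1\Big)\Big).$$

This maximum is explicit. Let $W>0$ solve $We^W=(M-1)/e$, so that $W\ge1/2$ and $W=\log M-\log\log M+O(1)$. The function $u^2\psi'(u)$ is decreasing on $(\epsilon,\infty)$ and vanishes at $\epsilon(1+1/W)\le 3\epsilon$. Hence the maximum is attained at
$$\gamma=\max\{\Delta,\ \epsilon(1+1/W)\}\in[\Gamma,3\Gamma].$$
In particular, $\beta_*=\psi(\Delta)$ if $\Delta\ge3\epsilon$, and $\beta_*=W/\epsilon$ if $\Delta\le\epsilon$.

**Theorem 1.** *Let $T(\beta)$ be the convergence time of log-linear learning with parameter $\beta\ge0$.*

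*(a) If $\beta\ge\beta_*+1$, then*
$$T(\beta)\le C\,\frac{\epsilon\Lambda}{\Gamma}\,\frac{e^{\beta}}{A}.$$

*(b) If $\beta<\beta_*$, then $T(\beta)=\infty$. For every $\beta$,*
$$T(\beta)\ge c\,\frac{\epsilon\Lambda}{\Gamma}\,\frac{e^{\beta_*}}{A}.$$

*Consequently, $\inf_\beta T(\beta)=\Theta\big(\epsilon\Lambda e^{\beta_*}/(\Gamma A)\big)$, and $\beta=\beta_*+1$ attains this order.*

Table 1 evaluates the bound in the two main regimes. Its first row substitutes the value of $\beta$ from [11] into the factor $e^{4\beta}$ proved there. That paper summarizes its rate with the exponent $1/\Delta$, and Theorem 1 improves on this form too.

**Table 1:** Convergence time of log-linear learning, with $M=A^N$.

| Result | Assumptions | Convergence time |
|---|---|---|
| [11] | $A\ge4$, $\Delta>0$ | $\tilde O\big(N^2A^5(2M/\epsilon)^{4/\Delta}\big)$ |
| [3] with $\beta$ from [11] | $\Delta>0$ | $\tilde O\big(NA(2M/\epsilon)^{1/\Delta}\big)$ |
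| **Theorem 1** | $\Delta\ge3\epsilon$ | $\Theta\big(A^{N-1}((M-1)(\Delta/\epsilon-1))^{1/\Delta-1}\Lambda\big)$ |
| [3] with $\beta$ from [11] | no gap | $\tilde O\big(NA(4M/\epsilon)^{2/\epsilon}\big)$ |
| **Theorem 1** | no gap | $\Theta\big(A^{-1}(\tfrac{M-1}{eW})^{1/\epsilon}\Lambda\big)$ |

When $\epsilon\ll\Delta$, part (a) cannot be obtained by waiting for the chain to mix. To see this, let $\Phi=1$ at two profiles that differ in every coordinate, and let $\Phi=0$ elsewhere. Each maximizer is left with probability at most $Ae^{-\beta}$ per round. Mixing therefore takes $\Omega(e^\beta/A)$ rounds.

Theorem 1 concerns the worst case over $\mathcal G(\Delta)$. If a game is known to have many maximizers, the bound in [11] allows a smaller $\beta$. We do not use such side information, and we have not optimized the constants.

## 4 Proof of Theorem 1

We work with the unnormalized inner product and Dirichlet form
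$$\langle f,f'\rangle=\sum_xw(x)f(x)f'(x),\qquad \mathcal E(f)=\langle f,(I-P)f\rangle .$$
Appendix A collects the standard facts that we need. The definition of $\beta_*$ enters through the inequality
$$(u-\epsilon)e^{-\beta u}\le\frac{\epsilon}{M-1}\qquad\text{for all }u\in[\Delta,1],\ \beta\ge\beta_*, \tag{1}$$
which is an equality at $u=\gamma$, $\beta=\beta_*$. We also use
$$NA\le3\sqrt M, \tag{2}$$
which holds because $NA^{1-N/2}\le N2^{1-N/2}\le3$.

**Definition 2.** Let $P$ be irreducible and reversible with respect to $w$. A number $\tau$ is *admissible* if all eigenvalues of $P$ are nonnegative and, for every $f$,
$$(\operatorname{osc}Pf)^2\le\tau\,\mathcal E(f),\qquad \sum_x(f(x)-\bar f)^2\le NA\,\tau\,\mathcal E(f). \tag{3}$$

The upper bound rests on two lemmas, proved in Sections 4.1 and 4.2.

**Lemma 2.** *For log-linear learning, every $\tau\ge32/(Aw_{\min})$ is admissible.*

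**Lemma 3.** *Consider a game in $\mathcal G(\Delta)$, a parameter $\beta\ge\beta_*$, and a chain for which some $\tau\ge\Gamma/\epsilon$ is admissible. Suppose that*
$$\zeta:=1-\frac1\epsilon\sum_xw(x)(g(x)-\epsilon)^+>0 .$$
*Then, from every initial law, $\mu^t(g)\le\epsilon$ for all $t\ge C\,\dfrac{\epsilon\tau}{\Gamma}\log\dfrac{2\Gamma}{\epsilon\zeta}$.*

*Proof (Theorem 1).*

**Upper bound.** Let $\beta\ge\beta_*+1$ and fix a maximizer $a^*$. If $g(x)>\epsilon$, then $g(x)\ge\Gamma$. Thus (1), applied at $\beta_*$, gives
$$w(x)(g(x)-\epsilon)^+\le e^{-\Gamma}\frac{\epsilon}{M-1}\qquad\text{for all }x\neq a^*. \tag{4}$$
Hence $\zeta\ge1-e^{-\Gamma}\ge\Gamma/2$.

By Lemma 2, $\tau=32e^\beta/A$ is admissible. Taking $u=1$ in (1) gives $e^\beta\ge3(M-1)/(4\epsilon)\ge A/\epsilon$, so $\tau\ge1/\epsilon$.

If $\zeta\ge\sigma/32$, then $\log\frac{2\Gamma}{\epsilon\zeta}\le\Lambda+\log64\le4\Lambda$, and Lemma 3 proves (a).

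Suppose instead that $\zeta<\sigma/32$. Then $\Gamma<\sigma/16$, so $\sigma=1/M$ and $\Gamma<1/16$. The $M-1$ left-hand sides in (4) sum to $(1-\zeta)\epsilon$. Each is therefore at least $\frac{\epsilon}{M-1}-\zeta\epsilon$, which gives $w_{\min}\ge\frac{\epsilon}{2(M-1)}$.

Now apply (1) with $u=2\Gamma$. Since $(M-1)\Gamma/\epsilon\ge3$, and $3^{x-1}\ge8x^2$ for $x\ge8$, we obtain
$$e^\beta\ge\Big(\frac{(M-1)\Gamma}{\epsilon}\Big)^{1/(2\Gamma)}\ge\frac{(M-1)\Gamma}{\epsilon}\,3^{1/(2\Gamma)-1}\ge\frac{2(M-1)}{\epsilon\Gamma}\ge\frac1{\Gamma w_{\min}} .$$
By Lemma 2, the smaller number $\Gamma\tau\ge\Gamma/\epsilon$ is also admissible. Lemma 3 then gives the time $C\epsilon\tau\log(4/\epsilon)$. This proves (a), because
$$\Gamma\log(4/\epsilon)\le\log(4\Gamma/\epsilon)+\Gamma\log(1/\Gamma)\le\Lambda+1\le2\Lambda .$$

**Lower bound for $\beta<\beta_*$.** We use identical interest games, $U_i=\Phi=1-g$, with a unique maximizer $a^*$. Put
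$$s_*=\frac{\epsilon}{\gamma-\epsilon}=(M-1)e^{-\beta_*\gamma}.$$
Let $g=\gamma$ away from $a^*$. Then $s:=Z-1>s_*$, so $\mu(g)=\gamma s/(1+s)>\epsilon$. Starting from $\mu^0=\mu$ shows that $T(\beta)=\infty$.

**Lower bound for $\beta=\beta_*+b$ with $b\ge0$.** Let $g=1$ at the $N(A-1)$ profiles that differ from $a^*$ in one coordinate. Let $g=\gamma$ at all other profiles except $a^*$. Define $s=Z-1$, $\rho=s/s_*$ and $\kappa=1-\frac{N(A-1)}{M-1}$. Then
$$\kappa e^{-b\gamma}\le\rho\le1,\qquad q:=1-P(a^*,a^*)\le(A-1)e^{-\beta}. \tag{5}$$
Put $\lambda=q(1+s)/s$. Since $s\ge(M-1)e^{-\beta}$ and $e^\beta\ge3(M-1)$, we have $\lambda=q/s+q\le\frac13+\frac19<\frac12$.

By the spectral theorem,
$$P^t(a^*,a^*)=\frac1{1+s}+\frac s{1+s}\,\mathbb E[\xi^t]$$
for a random variable $\xi$ with values in $[0,1]$. The case $t=1$ gives $\mathbb E\xi=1-\lambda$. Start from $\mu$ conditioned on $\{x\ne a^*\}$. Reversibility and Jensen's inequality give
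$$\mu^t(a^*)=\frac{1-P^t(a^*,a^*)}{s}\le\frac{1-(1-\lambda)^t}{1+s}.$$

If $\mu^t(g)\le\epsilon$, then $\mu^t(a^*)\ge1-\epsilon/\gamma=1/(1+s_*)$. Therefore
$$e^{-2\lambda t}\le(1-\lambda)^t\le\frac{s_*-s}{1+s_*}=\frac\epsilon\gamma(1-\rho),$$
and in particular $\rho<1$. Since $s/(1+s)\ge\rho\epsilon/\gamma$, we conclude that
$$t\ge\frac{\epsilon}{2\gamma}\cdot\frac{e^{-b}}{q}\cdot J,\qquad J:=e^b\rho\Big(\log\frac\gamma\epsilon+\log\frac1{1-\rho}\Big). \tag{6}$$
Appendix B shows that $J\ge\Lambda/144$. Together with $e^{-b}/q\ge e^{\beta_*}/A$ and $\gamma\le3\Gamma$, this proves (b). ∎

### 4.1 Proof of Lemma 2

We compare with uniform weights, as in Holley and Stroock [7] and in [3]. We then average over the neighbors of a profile, which removes the factor $N$ and gains a factor $A$.

*Proof.* A *line* is a set of $A$ profiles obtained by varying one player's action. Let $c_\ell$ be the $w$-weighted mean of $f$ on the line $\ell$. Then $Pf(x)=\frac1N\sum_{\ell\ni x}c_\ell$. Thus $P$ is an average of $N$ orthogonal projections, its eigenvalues are nonnegative, and
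$$\mathcal E(f)=\frac1N\sum_\ell\sum_{y\in\ell}w(y)(f(y)-c_\ell)^2\ge w_{\min}S,\qquad S:=\frac1N\sum_\ell\sum_{y\in\ell}(f(y)-c_\ell)^2 .$$
Replacing each $c_\ell$ by the uniform mean on $\ell$ can only decrease $S$. By (12) in Appendix A, $\sum_y(f(y)-\bar f)^2\le NS$. This implies the second inequality in (3).

For the first inequality, write
$$Pf(x)-\bar f=\frac1{N(A-1)}\sum_{\ell\ni x}\ \sum_{y\in\ell\setminus\{x\}}\Big[(c_\ell-f(y))+(f(y)-\bar f)\Big].$$
The $N(A-1)$ profiles $y$ in this sum are distinct. For each of the two kinds of terms, the squares sum to at most $NS$. By Cauchy–Schwarz, $|Pf(x)-\bar f|\le2\sqrt{S/(A-1)}$. Hence
$$(\operatorname{osc}Pf)^2\le\frac{16S}{A-1}\le\frac{32\,\mathcal E(f)}{Aw_{\min}}. \qquad ∎$$

### 4.2 Proof of Lemma 3

Let $h_t=\mu^t/w$. Reversibility gives $h_{t+1}=Ph_t$. We need two auxiliary estimates. The first adapts the method of bounding heat kernels by effective resistance [4, 10].

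**Lemma 4.** *If $\tau$ is admissible, then for every initial law and every $t\ge2$,*
$$\mathcal E(h_t)\le\frac\tau{t^2},\qquad \operatorname{osc}h_t\le\frac{2\tau}t,\qquad \max h_t\le\frac1Z+\frac{2\tau}t .$$

*Proof.* The function $h_1-1/Z$ is orthogonal to the constants, so it equals $(I-P)f$ for some $f$. Then
$$\mathcal E(f)=\langle h_1-1/Z,f\rangle=\mu^0(Pf)-\mu(Pf)\le\sqrt{\tau\mathcal E(f)},$$
and so $\mathcal E(f)\le\tau$.

For $t\ge1$ we have $h_t-1/Z=P^{t-1}(I-P)f$, and $\xi^{t-1}(1-\xi)\le1/t$ on $[0,1]$. The spectral theorem gives $\mathcal E(h_t)\le\tau/t^2$. Applying (3) to $h_{t-1}$ gives $\operatorname{osc}h_t\le\tau/(t-1)\le 2\tau/t$ for $t\ge2$. The last claim follows because the $w$-weighted mean of $h_t$ is $1/Z$. ∎

**Lemma 5.** *If $P$ has nonnegative eigenvalues, then for disjoint nonempty sets $D,L$ and every $t\ge0$,*
$$\langle\mathbf 1_D,P^t\mathbf 1_L\rangle\le\frac{w(D)w(L)}{w(D)+w(L)} .$$

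*Proof.* Call the left side $Q$. Since $P^t$ is positive semidefinite and stochastic,
$$Q^2\le\langle\mathbf 1_D,P^t\mathbf 1_D\rangle\langle\mathbf 1_L,P^t\mathbf 1_L\rangle\le(w(D)-Q)(w(L)-Q).$$
Rearranging proves the claim. ∎

*Proof (Lemma 3).* We distinguish three cases. Only the second requires the chain to mix.

**Case 1: $\Delta\ge4\epsilon$.** We show that the chain soon visits a maximizer, and that its expected suboptimality is small at all later times.

Let $B=\{g>0\}$, which we may assume is nonempty. Put
$$s=w(B),\qquad s_0=(M-1)e^{-\beta\Delta},\qquad R=\sum_{x\in B}w(x)(g(x)-\Delta).$$
By (1), $s\le s_0\le\frac{\epsilon}{\Delta-\epsilon}\le\frac{4\epsilon}{3\Delta}\le\frac13$. It follows that $\beta\Delta\ge\log9$, and hence $\beta(\Delta-\epsilon)\ge3/2$. Moreover,
$$s_0-s\ge\sum_{x\in B}w(x)\big(e^{\beta(g(x)-\Delta)}-1\big)\ge\beta R.$$
Consequently,
$$\zeta\epsilon=\epsilon-(\Delta-\epsilon)s-R\ \ge\ (\Delta-\epsilon)(s_0-s)-R\ \ge\ R/2 .$$

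Let $a$ be any maximizer. Lemma 5 gives $P^t(a,B)\le s/(1+s)$. Reversibility gives $P^t(a,x)=w(x)P^t(x,a)\le w(x)$. Thus, for every $t\ge0$,
$$P^tg(a)-\epsilon\le\frac{\Delta s}{1+s}+R-\epsilon=\frac{sR-\zeta\epsilon}{1+s}\le-\frac{\zeta\epsilon}4 . \tag{7}$$

Next let $t_0=\lceil11\tau\epsilon/\Delta\rceil\ge11$. Note that $Z\ge1+s$ and $\sum_xw(x)g(x)=(1-\zeta)\epsilon+\epsilon s\le4\epsilon/3$. From every initial law and for all $t\ge t_0$, Lemma 4 gives
$$\mu^t(B)\le\frac s{1+s}+\frac{2s\tau}{t_0}\le\frac12,\qquad \mu^t(g)\le\frac{4\epsilon}3\Big(1+\frac{2\tau}{t_0}\Big)\le\Delta .$$
The chain therefore avoids all maximizers up to time $kt_0$ with probability at most $2^{-k}$. By the strong Markov property and (7),
$$\mu^t(g)\le\epsilon-\frac{\zeta\epsilon}4+2^{-k}\Delta\qquad\text{for all }t\ge(k+1)t_0 .$$
Taking $k=\lceil\log_2(4\Delta/(\zeta\epsilon))\rceil$ completes this case.

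**Preparation for $\Delta<4\epsilon$.** Now $\epsilon/\Gamma\ge1/4$ and $\tau\ge1$. It is enough to prove that $O(\tau\log(2/\zeta))$ rounds suffice.

Split the profiles into the light set $L=\{g\ge10\epsilon/11\}$ and its complement, the heavy set $H$. Let $u=\min\{1,12\Gamma/11\}$. Then $u-\epsilon\ge\epsilon/11$, and on $L$ we have $g\ge10\Gamma/11\ge5u/6$. By (1),
$$w(x)\le\Big(\frac{11}{M-1}\Big)^{5/6}\le10M^{-5/6}\quad\text{for }x\in L,\qquad z:=w(L)\le10M^{1/6}.$$
Put $V(f)=\sum_{x\in L}w(x)(f(x)-\bar f)^2$. By (2) and (3), $V(f)\le30M^{-1/3}\tau\mathcal E(f)$. Therefore
$$zV(f)\le300\,\tau\mathcal E(f),\qquad z^2V(f)\le3000\,\tau\mathcal E(f). \tag{8}$$
Cauchy–Schwarz and Lemma 4 then give, for $t\ge2$,
$$\sum_{x\in L}w(x)|h_t(x)-\bar h_t|\le\frac{18\tau}t . \tag{9}$$
Finally, we use (1) on $L$, the bound $g-\epsilon\le-\epsilon/11$ on $H$, and $M/(M-1)\le4/3$. These yield
$$\mu^t(g)-\epsilon\le\epsilon\Big(\frac43\,\bar h_t-\frac1{11}\,\mu^t(H)\Big). \tag{10}$$

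**Case 2: $\Delta<4\epsilon$ and $w(H)\le1000$.** Let $t_0=\lceil10^4\tau\rceil$. By Lemma 4 and (9), every initial law satisfies
$$\sum_xw(x)|h_{t_0}(x)-\bar h_{t_0}|\le\frac{2018\,\tau}{t_0}\le\frac14 .$$
It follows that $|Z\bar h_{t_0}-1|\le1/4$ and $\|\mu^{t_0}-\mu\|_{TV}\le1/4$. By (10), every law $\nu$ satisfies
$$(\nu P^{t_0})(g)-\epsilon\le\frac{5\epsilon}{3Z}. \tag{11}$$

Let $k=\lceil\log_2(6/\zeta)\rceil$ and $r=kt_0$. Any two rows of $P^r$ are within total variation distance $2^{-k}$. We pass to separation distance by the standard argument [9]. Reversibility and Cauchy–Schwarz give
$$\frac{P^{2r}(x,y)}{w(y)}=\sum_v\frac{P^r(x,v)P^r(y,v)}{w(v)}\ge\frac1Z\Big(\sum_v\min\{P^r(x,v),P^r(y,v)\}\Big)^2\ge\frac{1-\zeta/3}Z .$$
For $t\ge2r$ we can thus write $\mu^t=(1-\zeta/3)\mu+(\zeta/3)\nu$ for some law $\nu$.

A maximizer contributes $-\epsilon$ to $\sum_xw(x)(g(x)-\epsilon)$, so $\mu(g)-\epsilon\le-\zeta\epsilon/Z$. Together with (11), this gives
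$$\mu^{t+t_0}(g)-\epsilon\le\frac{\zeta\epsilon}Z\Big(-\frac23+\frac59\Big)<0\qquad\text{for all }t\ge2r.$$

**Case 3: $\Delta<4\epsilon$ and $w(H)>1000$.** Let $r=\lceil2000\tau\rceil$. For $t\ge r$, Lemma 4 and (9) give
$$\max h_t\le\frac1{500},\qquad z\bar h_t\le2.$$
By (10), it is enough to show that $\mu^t(H)\ge15\bar h_t$ for all $t\ge2r$. If $z\le240$, this holds because $\mu^t(L)\le240/500$. Assume from now on that $z>240$.

Let $f=P^r\mathbf 1_H$, and let
$$m=\langle\mathbf 1_L,f\rangle=\langle\mathbf 1_H,(I-P^r)\mathbf 1_H\rangle .$$
Since $(1-\xi)\xi^{2r-2}\le(1-\xi^r)/r$ on $[0,1]$, the spectral theorem and (3) give
$$\mathcal E(f)\le\mathcal E(P^{r-1}\mathbf 1_H)\le\frac mr,\qquad(\operatorname{osc}f)^2\le\frac m{2000}.$$
The $w$-weighted means of $f$ on $H$ and on $L$ are $1-m/w(H)$ and $m/z$. If $m<120$, these differ by more than $0.38$, while $\operatorname{osc}f<1/4$. Hence $m\ge120$.

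We next show that the set $D=\{f\le60/z\}$ has small weight. On $D\cap L$, the function $f$ lies at least $m/(2z)$ below its weighted mean on $L$. The weighted mean minimizes the weighted sum of squared deviations, so (8) gives
$$w(D\cap L)\le\frac{4z^2}{m^2}V(f)\le\frac{12000\,\tau}{mr}<1 .$$
If $D'=D\cap H$ is nonempty, then $\langle\mathbf 1_{D'},P^r\mathbf 1_L\rangle\ge(1-60/z)w(D')$. Lemma 5 gives $(1-60/z)(w(D')+z)\le z$, and so $w(D')\le60/(1-60/z)\le80$.

Thus $w(D)\le81$, and $\mu^t(D)\le81/500<1/2$ for all $t\ge r$. We conclude that
$$\mu^{t+r}(H)=\mu^t(f)\ge\frac{30}z\ge15\,\bar h_{t+r}\qquad\text{for all }t\ge r. \qquad ∎$$

## 5 Variants of log-linear learning

This section examines how the convergence time changes with less feedback (Section 5.1) and with a different update rule (Section 5.2).

### 5.1 Reduced feedback

In binary log-linear learning [1, 12], the selected player draws one trial action uniformly from $\mathcal A$. She then chooses between it and her current action with probabilities proportional to $e^{\beta U_i}$. She evaluates two utilities per round instead of $A$.

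**Theorem 6.** *Theorem 1 holds for binary log-linear learning with the factor $1/A$ removed from both bounds. In particular, its optimal convergence time is $\Theta(\epsilon\Lambda e^{\beta_*}/\Gamma)$.*

The proof is in Appendix C. In the worst case, two-point feedback therefore costs a factor $\Theta(A)$ in rounds, and the two rules use the same number of utility evaluations up to constants. For a comparison of related rules on a fixed game, see Jaleel and Shamma [8].

### 5.2 General memoryless rules

In a *symmetric memoryless rule*, a uniformly selected player draws her new action from a law that depends only on her current action and on the vector $U_i(\cdot,a_{-i})$. This dependence is the same for all players and rounds, and it commutes with relabeling the actions. It may otherwise be tuned freely to $N,A,\Delta$ and $\epsilon$. Examples include both rules above, Metropolis and probit updates, and their mixtures with uniform exploration.

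**Theorem 7.** *For every $u\in[\Delta,1]$ with $u>\epsilon$, every symmetric memoryless rule has convergence time at least*
$$\frac{\epsilon}{u(A-1)}\Big((A^{N-1}-1)\Big(\frac u\epsilon-1\Big)\Big)^{\lfloor1/u\rfloor}.$$

Suppose that $N\ge3$, $\Delta\ge3\epsilon$ and $1/\Delta$ is an integer, and take $u=\Delta$. Up to constants and the logarithmic factor, the bound is then the optimal convergence time of log-linear learning with $N-1$ players. In this sense, redesigning the update rule saves at most one player.

*Proof.* Assume that the convergence time $T$ is finite. Identify $\mathcal A$ with $\mathbb Z_A$, and let $\mathcal C=\{a:\sum_ia_i=0\}$. This set has $n=A^{N-1}\ge2$ elements and meets every line exactly once. Fix $a^*\in\mathcal C$ and put $k=\lfloor1/u\rfloor$.

For $0\le j<k$, let $G_j\in\mathcal G(\Delta)$ be the identical interest game with utility $(j+1)u$ at $a^*$, utility $ju$ on the rest of $\mathcal C$, and utility $0$ elsewhere.

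**Transition probabilities.** For $0\le j\le k$, consider a player who sees utility $ju$ at one action $b$ and utility $0$ at all others. Let $p_j$ be her probability of moving to $b$ from a given other action. Let $q_j$ be the probability of the reverse move. By symmetry, these are well defined and $p_0=q_0$. Also, a move between two actions other than $b$ is equally likely in both directions.

For $j<k$ we have $q_j>0$. Otherwise the points of $\mathcal C\setminus\{a^*\}$ would be absorbing in $G_j$, with suboptimality $u>\epsilon$. Put $r_j=p_j/q_j$, so that $r_0=1$.

In $G_j$, give weight $r_j$ to each point of $\mathcal C\setminus\{a^*\}$ and weight $1$ to each point outside $\mathcal C$. These weights satisfy detailed balance away from $a^*$. Their sum $S_j$ is positive and at least $(n-1)r_j$.

**Growth of the weights.** If $j+1<k$, giving $a^*$ the weight $r_{j+1}$ extends detailed balance to all of $G_j$. The resulting stationary law has expected suboptimality at least $uS_j/(S_j+r_{j+1})$. This must be at most $\epsilon$, so
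$$r_{j+1}\ge(u/\epsilon-1)(n-1)\,r_j.$$
Hence $S_{k-1}\ge(n-1)^k(u/\epsilon-1)^{k-1}$.

**Time to reach the maximizer.** Start $G_{k-1}$ from its normalized weights on the complement of $a^*$, and kill the chain when it reaches $a^*$. By detailed balance and induction, the law of the killed chain is at all times pointwise at most the initial law.

Each of the $N(A-1)$ neighbors of $a^*$ has weight $1$ and moves to $a^*$ with probability at most $1/N$. So $a^*$ is reached by time $T$ with probability at most $T(A-1)/S_{k-1}$. This probability must be at least $1-\epsilon/u=(\epsilon/u)(u/\epsilon-1)$, which gives the claim. ∎

## 6 Conclusion

We determined the optimal worst-case convergence time of log-linear learning in general potential games, up to absolute constants and with or without a suboptimality gap. The upper bound comes from controlling the expected potential directly, since it can become nearly optimal long before the chain mixes. The same analysis shows that two-point feedback costs a factor $\Theta(A)$.

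Two questions remain open. One is whether some memoryless rule attains the base $A^{N-1}$ of Theorem 7. The other is the sharp worst-case time when $\beta$ may change from round to round, which our lower bounds do not cover.

## References

[1] G. Arslan, J. R. Marden and J. S. Shamma. Autonomous vehicle-target assignment: a game-theoretical formulation. *J. Dynamic Systems, Measurement, and Control*, 2007.

[2] A. Asadpour and A. Saberi. On the inefficiency ratio of stable equilibria in congestion games. *WINE*, 2009.

[3] V. Auletta, D. Ferraioli, F. Pasquale, P. Penna and G. Persiano. Convergence to equilibrium of logit dynamics for strategic games. arXiv:1212.1884.

[4] M. T. Barlow, T. Coulhon and T. Kumagai. Characterization of sub-Gaussian heat kernel estimates on strongly recurrent graphs. *Comm. Pure Appl. Math.*, 2005.

[5] L. E. Blume. The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 1993.

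[6] O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.*, 1992.

[7] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

[8] H. Jaleel and J. S. Shamma. Path to stochastic stability: comparative analysis of stochastic learning dynamics in games. arXiv:1804.02693.

[9] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

[10] R. Lyons and S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. arXiv:1211.0589.

[11] A. Maddux, R. Ouhamma, H. Catic and M. Kamgarpour. Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games. arXiv:2405.15497. The earlier version is by Maddux, Ouhamma and Kamgarpour.

[12] J. R. Marden and J. S. Shamma. Revisiting log-linear learning: asynchrony, completeness and payoff-based implementation. *Games and Economic Behavior*, 2012.

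[13] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 1996.

[14] A. Montanari and A. Saberi. The spread of innovations in social networks. *PNAS*, 2010.

[15] D. Shah and J. Shin. Dynamics in congestion games. *SIGMETRICS*, 2010.

[16] A. Trouvé. Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 1996.

## Appendix A. Background on Markov chains

We use the following textbook facts [9]. An irreducible chain that is reversible with respect to $w$ is self-adjoint for $\langle\cdot,\cdot\rangle$. The kernel of $I-P$ consists of the constants, and
$$\mathcal E(f)=\frac12\sum_{x,y}w(x)P(x,y)(f(x)-f(y))^2.$$
The largest total variation distance between two rows of $P^t$ is submultiplicative in $t$.

Let $\bar f_\ell$ be the uniform mean of $f$ on a line $\ell$, and define
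$$\mathcal E_0(f)=\frac1N\sum_\ell\sum_{y\in\ell}(f(y)-\bar f_\ell)^2=\frac1{NA}\sum_{\{x,y\}}(f(x)-f(y))^2 .$$
The last sum runs over unordered pairs of profiles that differ in exactly one coordinate.

The characters of $\mathbb Z_A^N$, scaled to have modulus $M^{-1/2}$, form an orthonormal basis for counting measure and diagonalize $\mathcal E_0$. A character that is nontrivial in $j$ coordinates has eigenvalue $j/N$. There are $\binom Nj(A-1)^j$ such characters. In particular, we obtain the Efron–Stein inequality
$$\sum_x(f(x)-\bar f)^2\le N\mathcal E_0(f). \tag{12}$$

## Appendix B. The estimate $J\ge\Lambda/144$

We have
$$1-\kappa=\frac N{1+A+\dots+A^{N-1}}\le\min\Big\{\frac23,\frac3{\sqrt M}\Big\},$$
where the second bound follows from (2). Hence $(1-\kappa)^4\le(2/3)^3\cdot3M^{-1/2}\le M^{-1/2}$. Also, (5) gives $e^b\rho\ge\kappa\ge1/3$.

If $\gamma>1/3$, then $\epsilon\le1/4$ yields
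$$J\ge\frac13\log\frac1{3\epsilon}\ge\frac1{15}\log\frac1\epsilon\ge\frac\Lambda{15}.$$

Suppose that $\gamma\le1/3$, and let $n=\lfloor\min\{1/\gamma-1,\ 1/(1-\kappa)\}\rfloor$. For $1\le j\le n$, (5) gives
$$e^b\rho^{j+1}\ge\kappa^{j+1}\ge\kappa\cdot\kappa^{1/(1-\kappa)}\ge3^{-5/2}>\frac1{18},$$
because $\kappa^{1/(1-\kappa)}$ is increasing in $\kappa$. Therefore
$$e^b\rho\log\frac1{1-\rho}=\sum_{j\ge1}\frac{e^b\rho^{j+1}}j\ge\frac{\log(n+1)}{18}.$$
Now $(1/\gamma-1)^4\ge8\cdot\frac2{3\gamma}\ge1/\Gamma$ and $(1-\kappa)^{-8}\ge M$. So $(n+1)^8\ge\min\{1/\Gamma,M\}=1/\sigma$, and
$$J\ge\frac13\log\frac\Gamma\epsilon+\frac1{144}\log\frac1\sigma\ge\frac\Lambda{144}. \qquad ∎$$

## Appendix C. Binary log-linear learning

*Proof (Theorem 6).* For profiles $x,y$ that differ in one coordinate, $P(x,y)=\frac1{NA}\frac{w(y)}{w(x)+w(y)}$. The chain is irreducible and reversible with respect to $w$, and
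$$\mathcal E(f)=\frac1{NA}\sum_{\{x,y\}}\frac{w(x)w(y)}{w(x)+w(y)}(f(x)-f(y))^2\ge\frac{w_{\min}}2\,\mathcal E_0(f).$$
Each summand is at most $w(x)f(x)^2+w(y)f(y)^2$, and each profile has fewer than $NA$ neighbors. Hence $\mathcal E(f)\le\langle f,f\rangle$, so the eigenvalues of $P$ are nonnegative.

Expand $f$ in the characters of Appendix A. Cauchy–Schwarz and $1/j\le2/(j+1)$ give
$$|f(x)-\bar f|^2\le\frac{\mathcal E_0(f)}M\sum_{j=1}^N\binom Nj(A-1)^j\frac Nj\le\frac{2NA}{(N+1)(A-1)}\,\mathcal E_0(f)\le4\,\mathcal E_0(f).$$
Thus $(\operatorname{osc}Pf)^2\le(\operatorname{osc}f)^2\le32\,\mathcal E(f)/w_{\min}$. Together with (12), this shows that every $\tau\ge32/w_{\min}$ is admissible.

The proof of Theorem 1(a) uses the learning rule only through Lemma 2. It therefore applies with $\tau=32e^\beta$ and gives the upper bound.

The proof of Theorem 1(b) uses the rule only through reversibility, the nonnegative eigenvalues and the bound on $q$ in (5). For the binary rule in the same game,
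$$q=\frac{A-1}A\cdot\frac{e^{-\beta}}{1+e^{-\beta}}\le e^{-\beta}.$$
So (5) and (6) remain valid, and now $e^{-b}/q\ge e^{\beta_*}$. This gives the lower bound. ∎
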